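# Extraction Complexity of Stochastic Optimization: When More Data Cannot Prevent Verbatim Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Dziugaite, Haghifam, Livni and Roy showed that every accurate learner for stochastic convex optimization reveals the membership of many training examples. Their adversary knows the data distribution and is handed the examples to test. We ask when accuracy forces *extraction*, the exact recovery of long, uniformly random secrets attached to training examples.

Our main result is a smooth, Lipschitz, nonconvex problem with a fixed extractor that sees only the learned parameters. From every learner that finds an $\varepsilon$-stationary point using $n$ examples, it recovers $\Omega(1/(\varepsilon^2\log n))$ training secrets. This holds up to $n=\exp(c/\varepsilon^2)$, although $O(\varepsilon^{-3})$ examples suffice for learning. The exponent is tight: with $\exp(C/\varepsilon^2)$ examples, any such extractor can be defeated on any smooth problem.

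For convex losses, $O(\varepsilon^{-4})$ examples suffice to defeat any such extractor. This protection disappears once the extractor holds one fresh example. It can then recover $\Omega(1/\varepsilon^2)$ secrets in polynomial time, at every sample size. Both constructions have dimension polynomial in $n$, $1/\varepsilon$ and the secret length.

## 1 Introduction

Memorization matters in practice largely because training data can be read back out of a model [CLE+19, CTW+21]. Most proofs that memorization is necessary establish something weaker. They show that the model is statistically dependent on its training set, or that a given record can be recognized as a member of it.

Stochastic convex optimization (SCO) illustrates the gap. Attias et al. [ADH+24] proved that every learner with excess risk $\varepsilon$ has conditional mutual information $\Omega(1/\varepsilon^2)$ in high dimension, however many examples it receives. They also gave an adversary that recognizes this many training examples of a sample-efficient learner. Kaplan, Mansour, Nissim and Stemmer [KMNS25] observed that such an adversary already knows the distribution and the candidate records. Under the fingerprinting prior behind the attack, they showed that an accurate release can be safe against reconstruction. It is therefore unclear whether the necessity of memorization, in this sense, says anything about extraction.

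We study the following question.

> *When does accuracy force a learner to make its training data extractable, and how much additional data removes this obligation?*

We give each example a secret field of $B$ uniformly random bits. Without the model, a guess matches a training secret with probability at most $n2^{-B}$, even if the guesser knows the distribution. The extractor is fixed first, and the learner may be designed specifically to defeat it.

### 1.1 Contributions

**Key result: an exponential threshold for extraction from the parameters alone.** For smooth nonconvex losses, the standard goal is a point where the population gradient has norm at most $\varepsilon$. We show that this goal can force every learner to write training secrets into its parameters. The number of examples needed to avoid this is $\exp(\Theta(1/\varepsilon^2))$.

**The role of convexity.** For convex losses the corresponding sample size is polynomial and independent of the dimension. However, one fresh example in the extractor's hands makes extraction unavoidable at every sample size. In that setting, the $\Omega(1/\varepsilon^2)$ membership bits of [ADH+24] become $\Omega(1/\varepsilon^2)$ complete secrets of any prescribed length.

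| Losses | The extractor sees | Examples needed to prevent extraction |
|---|---|---|
| smooth, nonconvex | the parameters | $\exp(\Theta(\varepsilon^{-2}))$ |
| convex | the parameters | $O(\varepsilon^{-4})$ |
| convex | the parameters and one fresh example | no dimension-free number suffices |

**A loss that carries out the attack.** We prove the convex lower bound first. We then build its extractor into a smooth loss. The population risk averages over fresh examples, so the population itself supplies the example that the extractor needed. The obstacle is that the signal has size $1/\mathrm{poly}(n)$, too small for a smooth loss to react to directly. We magnify it using hyperbolic geometry, where magnification by a factor $\mathrm{poly}(n)$ costs only $O(\varepsilon^2\log n)$ in function value.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 gives definitions. Section 4 states the results, and Section 5 discusses their consequences and scope. Sections 6 and 7 treat convex and smooth problems. The appendices prove the lemmas of Section 7.

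## 2 Related Work

**Necessity of memorization.** Feldman [Fel20] showed that long-tailed distributions require fitting labels. Brown et al. [BBF+21] and Feldman, Kornowski and Lyu [FKL25] proved lower bounds on the mutual information between model and sample. Voitovych et al. [VHA+25] extended the tracing results of [ADH+24] to $\ell_p$ geometries. Neither large mutual information nor traceability implies extraction [KMNS25].

**Reconstruction.** The closest result is by Levi and Dagan [LD26]. They turn membership tests into reconstruction attacks and conclude that $\varepsilon$-learners trained on $n=\Theta(1/\varepsilon^2)$ examples are vulnerable to reconstruction. Our subject is learners with far more data than they need, facing extractors that do not know the distribution. We know of no earlier result for convex or smooth optimization that forces extraction from the parameters alone at sample sizes superpolynomial in the sample complexity.

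**Fingerprinting and other tools.** Our convex argument belongs to the fingerprinting tradition [BUV14], and its counting step follows [ADH+24]. Tracing with one reference example is due to Dwork et al. [DSS+15]. Embedding long identities in a tracing scheme appears in [NWZ16]. We use the code of Kautz and Singleton [KS64], whose near-orthogonality was also used by DeVore [DeV07]. The Hilbert embedding of hyperbolic space is classical [FH74], and our smoothing is a form of Lasry–Lions regularization [LL86]. Hyperbolic geometry was used for oracle lower bounds in [HM21].

## 3 Preliminaries

**Notation.** Norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$ denote positive universal constants. We write $D_\xi$ for a directional derivative. A function is $1$-smooth if its gradient is $1$-Lipschitz.

### 3.1 Problems and Learners

A problem consists of a parameter set $\Theta\subseteq\mathbb R^d$, a data space $\mathcal Z$ and a loss $f:\Theta\times\mathcal Z\to\mathbb R$. The population risk is $F(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z)$. We consider two classes.

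1. **Convex problems.** The set $\Theta$ is a closed convex subset of the unit ball, and each $f(\cdot,z)$ is convex and $1$-Lipschitz. A point is *$\varepsilon$-accurate* if $F(\theta)-\min_\Theta F\le\varepsilon$.
2. **Smooth problems.** Here $\Theta=\mathbb R^d$, each $f(\cdot,z)$ is $1$-Lipschitz and $1$-smooth, and $f(0,z)-\inf_\theta f(\theta,z)\le1$. A point is *$\varepsilon$-accurate* if $\|\nabla F(\theta)\|\le\varepsilon$.

**Definition 3.1.** An *$(\varepsilon,\delta)$-learner* is a randomized map from samples to $\Theta$ that, for every $\mathcal D$, returns an $\varepsilon$-accurate point with probability at least $1-\delta$ on an i.i.d. sample. Its computation is unrestricted.

For constant $\delta$, learning needs only $O(\varepsilon^{-2})$ examples on convex problems [SSSS09] and $O(\varepsilon^{-3})$ on smooth problems [FLLZ18], in any dimension.

### 3.2 Secrets and Extractors

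Each data point $z$ has a field $u(z)\in\{0,1\}^B$, its *secret*. A distribution has *uniform secrets* if $u(Z)$ is uniform. The *training secrets* are the secrets of the examples in the sample.

**Definition 3.2.** A *blind extractor* is a randomized map from $\Theta$ to lists of $B$-bit strings. A *one-reference extractor* also receives one example drawn from $\mathcal D$ independently of the sample.

Throughout, the problem and the extractor are chosen first, then the learner, and then the distribution.

## 4 Main Results

### 4.1 Extraction–Accuracy Tradeoff

**Theorem 4.1 (Blind extraction for smooth problems).** *Let $\varepsilon\in(0,1)$, $2\le n\le\exp(c/\varepsilon^2)$ and $B\ge C\log n$. Put*
$$k=\left\lfloor\frac{c}{\varepsilon^2\log n}\right\rfloor.$$
*There are a smooth problem of dimension at most $k(nB)^C$ and a blind extractor that outputs $k$ strings, with the following property. For every $(\varepsilon,\delta)$-learner using at most $n$ examples, there is a distribution with uniform secrets under which, with probability at least $0.9-\delta$, the list contains at least $0.9k$ distinct training secrets.*

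**Theorem 4.2 (One-reference extraction for convex problems).** *Let $0<\varepsilon\le1/8$, $n\ge1$ and $B\ge C\log(n/\varepsilon)$. There are a convex problem with linear loss, of dimension at most $(nB/\varepsilon)^C$, and a polynomial-time one-reference extractor with the following property. For every $(\varepsilon,\delta)$-learner using at most $n$ examples, there is a distribution with uniform secrets under which, with probability at least $0.99-\delta$, the extractor outputs at least $1/(750\varepsilon^2)$ distinct strings, all of them training secrets.*

For constant $\delta$, the count in Theorem 4.2 is optimal, because a learner may discard all but $O(\varepsilon^{-2})$ examples.

### 4.2 Sample Sizes That Prevent Blind Extraction

**Theorem 4.3 (Defeating blind extractors).** *Let $\varepsilon,\delta\in(0,1)$. Fix a problem and a blind extractor that outputs at most $k$ strings. Suppose that either*

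- *(a) the problem is convex and $n\ge 2048/(\delta\varepsilon^4)$, or*
- *(b) the problem is smooth and $n\ge\exp(C/\varepsilon^2)/\delta$.*

*Then there is an $(\varepsilon,\delta)$-learner with $n$ examples such that, under every distribution with uniform secrets, the list contains a training secret with probability at most $\delta+33\varepsilon^{-2}nk2^{-B}$.*

For long secrets the last term is negligible. Theorems 4.1 and 4.3(b) then determine the logarithm of the required sample size up to a constant factor.

## 5 Implications

### 5.1 Limits of Bayesian Extraction Safety

Fix a prior over distributions and a relation saying when a guess reconstructs part of a sample. Kaplan et al. [KMNS25, Definition 3.1] call a mechanism $(\varepsilon',\delta')$-*extraction-safe* if every attacker who sees only its output satisfies
$$\Pr[\text{the guess matches the sample}]\le e^{\varepsilon'}\Pr[\text{the guess matches a fresh sample}]+\delta'.$$
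They show that this can be achieved under the fingerprinting prior. For smooth problems it can be incompatible with accuracy.

**Corollary 5.1.** *Say that a string matches a sample if it is one of the sample's secrets. For the problem of Theorem 4.1, there is a prior under which no $(\varepsilon,0.1)$-learner with at most $n$ examples is $(\varepsilon',1/2)$-extraction-safe, unless $e^{\varepsilon'}\ge2^B/(5n)$.*

*Proof.* The proof of Theorem 4.1 uses one prior for all learners. A random entry of the extracted list matches the sample with probability at least $0.9\cdot0.8=0.72$. It matches a fresh sample with probability at most $n2^{-B}$. ∎

### 5.2 Scope of the Lower Bounds

The lower bounds cover any pipeline whose final output is accurate. Adding noise, quantizing or retraining on synthetic data therefore cannot remove the secrets while preserving accuracy.

The hard problems are constructed for the purpose, and each example carries an auxiliary noisy matrix. What is recovered is the secret field, not the entire data point. We do not claim that the loss or the extractor of Theorem 4.1 is efficiently computable, or that its count $k$ is optimal. Some growth of the dimension with $n$ is necessary, since in fixed dimension a large sample permits differentially private learning [BFTT19, ABG+23].

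## 6 Extraction for Convex Problems

### 6.1 Construction of a Hard Problem Instance

**The code.** Let $L=16nB$, and let $q$ be a power of two with $L\le q\le2^B$. Identify $[L]$ with a subset of $\mathbb F_q$. To $u\in\{0,1\}^B$ associate a polynomial $P_u$ over $\mathbb F_q$ of degree less than $B$. The first $\log_2q$ bits of $u$ give its constant term, and the remaining bits give its other coefficients.

Let $M=Lq$, and call the elements of $[L]\times\mathbb F_q$ *slots*. The codeword $a_u\in\mathbb R^M$ equals $L^{-1/2}$ on the $L$ slots $(l,P_u(l))$ and is zero elsewhere. Let $A$ be the matrix with columns $a_u$.

Distinct codewords share fewer than $B$ slots, so their inner product is at most $1/(16n)$. By Gershgorin's theorem,
$$0.9\|\lambda\|\le\|A\lambda\|\le1.1\|\lambda\|\quad\text{if $\lambda$ has at most $2n$ nonzero entries.}\tag{1}$$
For uniform $u$, each $P_u(l)$ is uniform. Cauchy–Schwarz then gives
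$$\mathbb E_u\langle y,a_u\rangle^2\le\mathbb E_u\sum_l y_{l,P_u(l)}^2=\|y\|^2/q\qquad(y\in\mathbb R^M).\tag{2}$$
In particular, $\|\mathbb E_ua_u\|\le q^{-1/2}$.

**The data.** Let $G=(\mu,\Xi)\in\mathbb R^{N\times(1+M)}$ have independent $\mathcal N(0,1/N)$ entries, with first column $\mu$. Call $G$ *regular* if all its singular values lie in $[0.99,1.01]$. For $N\ge CM$ this has probability at least $1-2e^{-cN}\ge0.999$ [Ver18, Theorem 4.6.1].

Given $G$ and parameters $\alpha\in(0,1]$ and $\Lambda\ge1$, a *raw example* is $(u,X,Y)$, where
$$u\text{ is uniform},\qquad X=\alpha\mu+\Xi a_u,\qquad Y=\Xi+\Lambda W.$$
Here $W$ is a fresh matrix with independent $\mathcal N(0,1/N)$ entries. The matrix $Y$ is too noisy to help the learner much. But for a vector $p$ chosen independently of $W$, the product $Y^\top p$ is an accurate estimate of $\Xi^\top p$ when $N$ is large.

### 6.2 Properties of Learners

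The next lemma shows that a learner can correlate with $\mu$ only by including the codewords of its training secrets.

**Lemma 6.1.** *Let $N\ge CM\Lambda^2$. Let $p$ be a vector of norm at most one, computed from at most $n$ raw examples and independent randomness. With probability at least $0.999$, including over $G$, there is a vector $\lambda$ supported on the training secrets with*
$$\Big|\langle p,\mu\rangle-\alpha\sum_u\lambda_u\Big|\le\frac{3\sqrt n}{\Lambda},\qquad\|\Xi^\top p-A\lambda\|\le\frac{3\sqrt n}{\Lambda}.\tag{3}$$

*Proof.* Condition on the training secrets $u_i$. Let $P$ be the orthogonal projection onto the span of the vectors $(\alpha,a_{u_i})\in\mathbb R^{1+M}$, and let $Q=I-P$. It suffices to show that $\|QG^\top p\|\le3\sqrt n/\Lambda$.

Give the learner $GP$ and $n$ independent noisy copies $G+\Lambda W_i$ of all of $G$. These determine its examples. Let $\bar Y$ be the average of the copies, and put $\gamma=n/(n+\Lambda^2)$. The $P$-components of all these Gaussian matrices are independent of their $Q$-components. Gaussian conditioning therefore gives
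$$GQ=\gamma\bar YQ+E,$$
where $E$ is independent of the observations and has independent centered rows with covariance $(1-\gamma)Q/N$.

The matrix $\sqrt\gamma\,\bar Y$ has the same law as $G$. Hence $\|\gamma\bar Y\|\le2\sqrt\gamma\le2\sqrt n/\Lambda$, except with probability $2e^{-cN}$. Also $\mathbb E\|E^\top p\|^2\le(M+1)/N$. So $\|E^\top p\|\le1/\Lambda$, except with probability $\Lambda^2(M+1)/N$. ∎

### 6.3 Proof of Theorem 4.2

Set $\alpha=8\varepsilon$ and $\Lambda=10^4n^2B$. Let $q$ be the least power of two that is at least $\max\{L,100/\varepsilon^2\}$. The assumption on $B$ ensures $q\le2^B$. Let $N=\lceil CM\Lambda^4\rceil$.

A data point is $z=(u,x,Y)$ with $\|x\|\le1$. The loss is $f(\theta,z)=-\langle\theta,x\rangle$ on the unit ball of $\mathbb R^N$. The distribution $\mathcal D_G$ draws a raw example and lets $x$ be the projection of $X/2$ onto the unit ball. For regular $G$, we have $x=X/2$.

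**The extractor.** Put $t=1/(24\varepsilon n)$. Given $\theta$ and the matrix $Y_0$ of the reference example, compute $y=Y_0^\top\theta$. Flag every slot $j$ with $|y_j|>t/(2\sqrt L)$. If more than $nL$ slots are flagged, output nothing. Otherwise output every $u$ that has at least $L/2$ flagged slots.

Given $m$ points of $\mathbb F_q^2$, the Guruswami–Sudan algorithm [GS99] finds in polynomial time all polynomials of degree at most $B$ that pass through more than $\sqrt{Bm}$ of them. Since $\sqrt{BnL}=L/4$, the extractor runs in polynomial time.

**Many coefficients are large.** Draw $G$ at random, and let $\theta$ be the learner's output. With probability at least $0.997-\delta$, all of the following hold:

- $G$ is regular and $\theta$ is $\varepsilon$-accurate.
- The bounds (3) hold for $p=\theta$.
- $\|y-\Xi^\top\theta\|\le1/\Lambda$. This follows from Markov's inequality, since the squared norm has expectation at most $\Lambda^2M/N$.

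Write $\bar a=\mathbb E_ua_u$. Accuracy means that $\langle\theta,\alpha\mu+\Xi\bar a\rangle\ge\|\alpha\mu+\Xi\bar a\|-2\varepsilon$. Hence
$$\langle\theta,\mu\rangle\ge\|\mu\|-\frac{2\varepsilon+2\|\Xi\bar a\|}{\alpha}\ge0.71.$$
By (3), $\sum_u\lambda_u\ge1/(12\varepsilon)$ and $\|A\lambda\|\le1.02$. By (1), $\|\lambda\|^2\le1.3$.

Let $H=\{u:\lambda_u\ge t\}$. The entries outside $H$ contribute at most $nt=1/(24\varepsilon)$ to the sum. Cauchy–Schwarz gives
$$|H|\ge\frac{(1/(24\varepsilon))^2}{1.3}\ge\frac1{750\varepsilon^2}.$$

**Soundness and recall.** We have $\|y-A\lambda\|\le4\sqrt n/\Lambda<t/(2\sqrt L)$. So every flagged slot belongs to a training codeword, and at most $nL$ slots are flagged. A string that is not a training secret has at most $nB=L/16$ flagged slots, and it is not output.

A secret in $H$ has at least $L-nB$ slots that it shares with no other training secret. On these slots $A\lambda$ is at least $t/\sqrt L$, so they are flagged. Thus all of $H$ is output.

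The success probability was averaged over $G$, so some fixed $\mathcal D_G$ attains it. ∎

### 6.4 Upper Bound for Blind Extractors

*Proof of Theorem 4.3(a).* Let $\theta^\star$ and $\tilde\theta$ minimize the population and empirical risks of the regularized loss $f(\theta,z)+\frac\varepsilon2\|\theta\|^2$. Then $F(\theta^\star)\le\min F+\varepsilon/2$.

For $\ell$-Lipschitz, $\varepsilon$-strongly convex losses, empirical risk minimization has expected excess risk at most $4\ell^2/(\varepsilon n)$ [SSSS09]. Taking $\ell=2$ and using strong convexity gives $\mathbb E\|\tilde\theta-\theta^\star\|^2\le32/(\varepsilon^2n)$. So $\|\tilde\theta-\theta^\star\|\le\varepsilon/8$ with probability at least $1-\delta$.

Fix a finite $(\varepsilon/8)$-net of $\Theta$. For a sample $S$, let $\pi(\theta,S)$ be the probability that the extractor, run on $\theta$, lists a secret of $S$. The learner outputs a net point within $\varepsilon/4$ of $\tilde\theta$ that minimizes $\pi(\cdot,S)$.

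On the event above, every candidate is within $3\varepsilon/8$ of $\theta^\star$ and is therefore $\varepsilon$-accurate. One of the candidates is the net point $\theta^\circ$ nearest to $\theta^\star$. This point does not depend on $S$, so $\mathbb E\,\pi(\theta^\circ,S)\le nk2^{-B}$. ∎

## 7 Extraction for Smooth Problems

The defense above works because the learner can find a small ball of accurate points containing one point that does not depend on the sample. We now stretch the parameter space so that it cannot find such a ball.

The construction has two variables. The variable $p$ must correlate with $\mu$, and it is driven toward the unit sphere, where the hyperbolic metric magnifies small differences. The variable $o$ must then copy the normalized measurement $Y^\top p$. We first build a block that reveals one secret and then combine $k$ blocks.

### 7.1 Construction of a Hard Problem Instance

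Fix
$$\kappa=10^{-3},\quad\beta=10^{-6},\quad r=10^{-8},\quad\Lambda=10^4n,\quad\tau=\frac{\beta}{10\Lambda\sqrt n},\quad T=\log\frac1\tau.$$
Thus $T=O(\log n)$. Let $q$ be the least power of two that is at least $\max\{L,3/(\beta\tau^2)\}$, so that $q\le2^B$. Let $N=\lceil CM/\tau^2\rceil$. Let $\eta\in(0,1/6)$ be a small universal constant, chosen in Lemma 7.3.

**Hyperbolic geometry.** For $p$ in the open unit ball of $\mathbb R^N$, put
$$\sigma(p)=\sqrt{1-\|p\|^2},\qquad\varphi(p)=\big(p^{\otimes j}/\sqrt j\big)_{j\ge1}.$$
Then $\langle\varphi(p),\varphi(p')\rangle=-\log(1-\langle p,p'\rangle)$. Consequently
$$\tfrac12\|\varphi(p)-\varphi(p')\|^2=\log\frac{1-\langle p,p'\rangle}{\sigma(p)\sigma(p')}=\log\cosh d_H(p,p'),\tag{4}$$
where $d_H$ is the distance in the Klein model of hyperbolic space. Its geodesics are line segments, and its metric is
$$\|\xi\|_p^2=\|D_\xi\varphi(p)\|^2=\frac{\|\xi\|^2}{\sigma(p)^2}+\frac{\langle p,\xi\rangle^2}{\sigma(p)^4}.\tag{5}$$

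The state space is the compact, geodesically convex set
$$\mathcal M=\{s=(p,o)\in\mathbb R^N\times\mathbb R^M:\ \|p\|^2\le1-\tau^2,\ \|o\|\le1\}.$$
It carries the product of the hyperbolic and Euclidean metrics. We write $\mathrm{dist}$ for its distance and $\|\cdot\|_s$ for its tangent norm. Lipschitz constants on $\mathcal M$ refer to this metric. Define
$$\rho(s,s')=\log\cosh d_H(p,p')+\tfrac12\|o-o'\|^2.$$
Since $(\log\cosh)'=\tanh$, its derivative in the first argument satisfies
$$|D_\xi\rho(s,s')|\le\min\{3,\mathrm{dist}(s,s')\}\,\|\xi\|_s.\tag{6}$$

**Lemma 7.1.** *There is a linear map $\Pi$ into a Euclidean space of dimension $\mathrm{poly}(N,1/\tau)$ with the following properties. Put $\Psi(p,o)=(\Pi\varphi(p),o)$ and $\tilde\rho(s,s')=\frac12\|\Psi(s)-\Psi(s')\|^2$. On $\mathcal M$, the map $\Psi$ is $2$-Lipschitz and $\|\Psi\|^2\le2T+2$. The difference $\tilde\rho-\rho$ has absolute value at most $2\eta^2$ and is $2\eta^2$-Lipschitz in its first argument.*

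**Data and potential.** A data point is $z=(u,x,R)$, where $\|x\|\le2$ and $R\in\mathbb R^{N\times M}$ has $\|R\|\le1$. The distribution $\mathcal D_G$ draws a raw example with $\alpha=1$ and sets $x=X$ and $R=Y/(2\Lambda)$. Either field is replaced by zero if it violates its norm bound. Define
$$\omega_z(p)=\frac{R^\top p}{\sqrt{\sigma(p)^2+\|R^\top p\|^2}},\qquad g_z(p,o)=-\operatorname{arcsinh}\frac{\langle p,x\rangle-\frac12}{\sigma(p)}+\frac\kappa2\|o-\omega_z(p)\|^2.$$

**The loss of one block.** For a probability measure $\nu$ on $\mathcal M$, write $\Psi_\nu=\mathbb E_{s\sim\nu}\Psi(s)$. Define
$$\psi_z(\theta)=\max_\nu\Big\{\langle\theta,\Psi_\nu\rangle-\frac\eta2\|\Psi_\nu\|^2-\mathbb E_{s\sim\nu}\Big[\eta g_z(s)+\frac{1-\eta}2\|\Psi(s)\|^2\Big]\Big\}.\tag{7}$$
Let $R_0=\sqrt{2T+2}$. Let $h$ be the Huber function that equals $\frac12\|\theta\|^2$ for $\|\theta\|\le R_0+1$ and grows with slope $R_0+1$ beyond that radius. The loss of one block is
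$$f_0(\theta,z)=h(\theta)-\psi_z(\theta).$$
It does not depend on $G$. Write $F_0$ for its population risk.

**Lemma 7.2.** *Each $g_z$ is $4$-Lipschitz on $\mathcal M$. Its arcsinh term is $3$-Lipschitz, and $\omega_z$ is $2$-Lipschitz. Each $f_0(\cdot,z)$ is $O(1)$-smooth and $O(\sqrt T)$-Lipschitz, with $f_0(0,z)-\inf f_0(\cdot,z)=O(T)$. Moreover, $\nabla\psi_z(\theta)=\Psi_\nu$ for every maximizer $\nu$ in (7).*

### 7.2 Properties of Stationary Points

Let $s(\theta)\in\mathcal M$ be a measurably chosen minimizer of $\|\theta-\Psi(s)\|$, and let $p(\theta)$ be its first component. Let $\theta^{o}\in\mathbb R^M$ be the last $M$ coordinates of $\theta$. These are functions of $\theta$ alone.

A continuous vector field $\xi$ on $\mathcal M$ is *feasible* at $s$ if $s+t\xi(s)\in\mathcal M$ for all small $t>0$. It is *non-expanding* if, for all $s,s'$,
$$\frac{d}{dt}\Big|_{t=0}\rho\big(s+t\xi(s),\,s'+t\xi(s')\big)\le0.$$

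The following lemma transfers stationarity from Euclidean space to $\mathcal M$. It covers all approximately stationary points, including saddle points.

**Lemma 7.3.** *The following holds if the universal constant $\eta$ is small enough. Let $\mathcal D$ be any distribution, and suppose $\|\nabla F_0(\theta)\|\le\eta^2$. Let $U$ be the closed ball of radius $r$ about $s(\theta)$ in $\mathcal M$. Then there is a random pair $(Z,s)$ with $Z\sim\mathcal D$ and $s\in U$ such that:*

- *(a) $\|\theta-\mathbb E\Psi(s)\|\le\eta^2$.*
- *(b) $\mathbb E\,D_\xi g_Z(s)\ge-r$ for every non-expanding field $\xi$ that is feasible and has norm at most $2$ throughout $U$.*

Applying this to three hyperbolic translations and one contraction of $o$ describes the stationary points under $\mathcal D_G$.

**Lemma 7.4.** *Let $G$ be regular and $\mathcal D=\mathcal D_G$. If $\|\nabla F_0(\theta)\|\le\eta^2$, then $\langle p(\theta),\mu\rangle\ge1/4$. If in addition $y=\Xi^\top p(\theta)$ has norm at least $1/(5\sqrt n)$, then*
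$$\big\|\theta^{o}-y/\|y\|\big\|\le0.01.$$

### 7.3 Proof of Theorem 4.1

**Extracting from one block.** Given $\theta$, choose $\hat\lambda$ to minimize $\|\theta^o-A\hat\lambda\|$ among vectors with at most $n$ nonzero entries. Output $u$ with probability $\hat\lambda_u^2/\|\hat\lambda\|^2$. If $\hat\lambda=0$, output an arbitrary string.

Draw $G$ at random. Let $\theta$ be computed from at most $n$ examples from $\mathcal D_G$ and independent randomness. We claim that
$$\Pr\big[\|\nabla F_0(\theta)\|\le\eta^2\text{ and the output is not a training secret}\big]\le0.003.\tag{8}$$

Lemma 6.1 applies to $p=p(\theta)$. So, except with probability $0.002$, $G$ is regular and (3) holds with error $3\cdot10^{-4}/\sqrt n$. Suppose also that $\|\nabla F_0(\theta)\|\le\eta^2$.

The first part of Lemma 7.4 gives $\sum_u\lambda_u\ge0.249$, and hence $\|\lambda\|\ge0.249/\sqrt n$. By (1) and (3), the vector $y=\Xi^\top p$ has norm at least $1/(5\sqrt n)$. The second part of the lemma therefore applies. With $\lambda^\star=\lambda/\|y\|$, it gives
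$$\|\theta^o-A\lambda^\star\|\le0.012.$$
The same bound holds for $\hat\lambda$, by its definition. Since $\|\theta^o\|\ge0.99$, inequality (1) yields
$$\|\hat\lambda-\lambda^\star\|\le0.027,\qquad\|\hat\lambda\|\ge0.88.$$
The vector $\lambda^\star$ is supported on the training secrets. So the output is not a training secret with probability at most $(0.027/0.88)^2<0.001$. This proves (8).

**Scaling.** By Lemma 7.2, there is a universal $C_1$ for which
$$f_1(\theta,z)=\frac{f_0(\sqrt T\,\theta,z)}{C_1T}$$
defines a smooth problem. Put $\varepsilon_1=\eta^2/(C_1\sqrt T)$. If the population gradient of $f_1$ at $\theta$ has norm at most $\varepsilon_1$, then $\|\nabla F_0(\sqrt T\,\theta)\|\le\eta^2$. Since $T=O(\log n)$, we may choose the constant $c$ of the theorem so that
$$k\le\frac{\varepsilon_1^2}{100\varepsilon^2}.$$

**Combining blocks.** The final parameter is $\theta=(\theta_1,\dots,\theta_k)$. A data point is $(i,z)$ with $i\in[k]$, and
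$$f(\theta,(i,z))=f_1(\theta_i,z).$$
This is a smooth problem of dimension at most $k(nB)^C$. The extractor applies the one-block procedure to each $\sqrt T\,\theta_i$.

Draw $G_1,\dots,G_k$ independently. The data distribution picks $i$ uniformly and then draws $z\sim\mathcal D_{G_i}$. It has uniform secrets. Let $F_{1,i}$ be the risk of $f_1$ under $\mathcal D_{G_i}$. If $\theta$ is $\varepsilon$-accurate, then
$$\sum_i\|\nabla F_{1,i}(\theta_i)\|^2=k^2\|\nabla F(\theta)\|^2\le\frac{k\varepsilon_1^2}{100}.$$
So at least $0.99k$ blocks have gradient norm at most $\varepsilon_1$.

Condition on the block indices in the sample. The examples with index other than $i$ are independent of $G_i$ and of the examples with index $i$. Hence (8) applies to each block separately. By Markov's inequality, except with probability $0.003/0.09<0.04$, at most $0.09k$ blocks have a small gradient and fail to yield a secret of one of their own training examples.

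All training examples have distinct secrets, except with probability $n^22^{-B}\le0.01$. Thus at least $0.9k$ distinct training secrets are extracted with probability at least $0.95-\delta$. Some fixed choice of $G_1,\dots,G_k$ attains this probability. ∎

### 7.4 Matching Upper Bound

*Proof of Theorem 4.3(b).* Let $K=\lceil32/\varepsilon^2\rceil$, and let $\hat F$ be the empirical risk. Run gradient descent from zero with step size one on $F$ and on $\hat F$, producing $\theta_t$ and $\hat\theta_t$. The descent lemma gives $\sum_{t<K}\|\nabla F(\theta_t)\|^2\le2$. So some $t<K$ has $\|\nabla F(\theta_t)\|\le\varepsilon/4$.

Put $\zeta=\max_{t<K}\|\nabla\hat F(\theta_t)-\nabla F(\theta_t)\|$. The points $\theta_t$ do not depend on the sample, so $\mathbb E\zeta^2\le K/n$. The assumption on $n$ gives $2^K\zeta\le\varepsilon/8$ with probability at least $1-\delta$.

By smoothness, $\|\hat\theta_{t+1}-\theta_{t+1}\|\le2\|\hat\theta_t-\theta_t\|+\zeta$. On the event above, it follows that for all $t<K$,
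$$\|\hat\theta_t-\theta_t\|\le\varepsilon/8,\qquad\|\nabla\hat F(\hat\theta_t)-\nabla F(\theta_t)\|\le\varepsilon/8.$$

The learner chooses $j<K$ to minimize $\|\nabla\hat F(\hat\theta_j)\|$, so that $\|\nabla F(\theta_j)\|\le\varepsilon/2$. Fix a grid that is an $(\varepsilon/8)$-net of $\mathbb R^d$. Among grid points within $\varepsilon/4$ of $\hat\theta_j$, the learner outputs one that minimizes $\pi(\cdot,S)$, as in Section 6.4.

Every candidate is within $3\varepsilon/8$ of $\theta_j$ and is therefore $\varepsilon$-accurate. Let $\theta_t^\circ$ be the grid point nearest to $\theta_t$. Then $\theta_j^\circ$ is a candidate, so the probability of extraction is at most
$$\delta+\sum_{t<K}\mathbb E\,\pi(\theta_t^\circ,S)\le\delta+Knk2^{-B}.\qquad∎$$

## Appendix A. Technical Lemmas

### A.1 Proof of Lemma 7.1

Let $V$ be the compact set of all vectors $\varphi(p)$ and $D_\xi\varphi(p)$ with $\sigma(p)\ge\tau$ and $\|\xi\|_p\le1$. It suffices to find $\Pi$ such that
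$$|\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle|\le\eta^2\qquad(v,v'\in V).\tag{9}$$
Indeed, $\|\varphi(p)\|^2\le2T$, and each assertion of the lemma follows by expanding a squared norm or its derivative into inner products of elements of $V$.

Termwise differentiation bounds the first and second Euclidean derivatives of $\varphi$ by $C\tau^{-4}$ on $\{\sigma\ge\tau\}$. Also, $\|\xi\|_p\le1$ implies $\|\xi\|\le1$. Thus $V$ contains zero and lies in the union of two $C\tau^{-4}$-Lipschitz images of subsets of a ball of radius $2$ in $\mathbb R^{2N}$.

Truncate the tensor series at a finite degree large enough to change inner products on $V$ by at most $\eta^2/2$. This preserves the Lipschitz bounds. By the Sudakov–Fernique inequality, the truncated set $V'=(V+V)\cup(V-V)$ satisfies
$$w(V'):=\mathbb E\sup_{v\in V'}|\langle\mathbf g,v\rangle|\le C\tau^{-4}\sqrt N,$$
where $\mathbf g$ is a standard Gaussian vector.

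For a standard Gaussian matrix $\Gamma$ with $m$ rows, the matrix deviation inequality [Ver18, Theorem 9.1.1] states that
$$\mathbb E\sup_{v\in V'}\big|\,\|\Gamma v\|/\sqrt m-\|v\|\,\big|\le Cw(V')/\sqrt m.$$
Vectors in $V'$ have norm $O(\sqrt T)$. So, for $m=\lceil CTN\tau^{-8}\eta^{-4}\rceil$, some $\Gamma/\sqrt m$ preserves all squared norms on $V'$ to within $\eta^2/2$. Polarization gives (9). ∎

### A.2 Proof of Lemma 7.2

Write $\sigma=\sigma(p)$. Since $D_\xi\log\sigma=-\langle p,\xi\rangle/\sigma^2$, the derivative of the arcsinh term has absolute value at most
$$\frac{\|x\|\|\xi\|}{\sigma}+\frac{|\langle p,\xi\rangle|}{\sigma^2}\le3\|\xi\|_p.$$

Next, $\omega_z=v/\sqrt{1+\|v\|^2}$ with $v=R^\top p/\sigma$. The derivative of $\omega_z$ in $v$ has norm at most $(1+\|v\|^2)^{-1/2}$, and
$$D_\xi v=\frac{R^\top\xi}{\sigma}+v\,\frac{\langle p,\xi\rangle}{\sigma^2}.$$
So $\omega_z$ is $2$-Lipschitz. Since $\|o-\omega_z\|\le2$, the function $g_z$ is $(3+6\kappa)$-Lipschitz. Also $|g_z|=O(T)$.

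Let $b_z(s)$ denote the expression in square brackets in (7). Then $\psi_z$ is the convex conjugate of
$$v\mapsto\tfrac\eta2\|v\|^2+\min\{\mathbb E_\nu b_z:\Psi_\nu=v\}.$$
This function is closed and $\eta$-strongly convex, and its domain lies in the ball of radius $R_0$. Therefore $\psi_z$ is $(1/\eta)$-smooth, and its gradient is the unique maximizing vector $\Psi_\nu$. It follows that $f_0$ is $(1+1/\eta)$-smooth and $(2R_0+1)$-Lipschitz.

Finally, $|\psi_z(0)|=O(T)$, while $\psi_z(\theta)\le R_0\|\theta\|+O(T)$ and $h(\theta)\ge R_0\|\theta\|-R_0^2/2$. These give the bound on the initial gap. ∎

## Appendix B. Proofs for the Characterization of Stationary Points

### B.1 Proof of Lemma 7.3

**Step 1: the optimality condition.** Choose a maximizer $\nu_z$ in (7) measurably in $z$. This is possible because the objective is jointly continuous and the probability measures on $\mathcal M$ form a compact metrizable space. Let $Z\sim\mathcal D$ and $s\sim\nu_Z$, and let $\bar\nu$ be the law of $s$.

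Since $\|\nabla\psi_z\|\le R_0$, the gradient of $F_0$ has norm at least one whenever $\|\theta\|\ge R_0+1$. So at our point $\nabla h(\theta)=\theta$, and
$$e:=\nabla F_0(\theta)=\theta-\Psi_{\bar\nu}.$$
This proves (a).

By first-order optimality in $\nu$, every point in the support of $\nu_z$ minimizes
$$\eta g_z(s)+\tfrac{1-\eta}2\|\Psi(s)\|^2-\langle\theta-\eta\Psi_{\nu_z},\Psi(s)\rangle$$
over $\mathcal M$. Substitute $\theta=\Psi_{\bar\nu}+e$. Up to an additive constant, the function becomes
$$\mathbb E_{s'\sim\bar\nu}\tilde\rho(s,s')-\eta\,\mathbb E_{s'\sim\nu_z}\tilde\rho(s,s')+\eta g_z(s)-\langle e,\Psi(s)\rangle.$$
By Lemma 7.1, we can write it as
$$J_z(s)=\mathbb E_{s'\sim\bar\nu}\rho(s,s')-\eta\,\mathbb E_{s'\sim\nu_z}\rho(s,s')+\eta g_z(s)+e_z(s),\tag{10}$$
where $e_z$ is $6\eta^2$-Lipschitz. By (6) and Lemma 7.2, the sum of the last three terms is $8\eta$-Lipschitz.

**Step 2: all supports lie in one small ball.** Let $\Sigma=\bigcup_z\operatorname{supp}\nu_z$, and let $\bar o$ be the mean of $o$ under $\bar\nu$. For $(p,o)\in\operatorname{supp}\nu_z$, comparing $J_z(p,o)$ with $J_z(p,\bar o)$ gives $\frac12\|o-\bar o\|^2\le8\eta\|o-\bar o\|$. Hence
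$$\|o-\bar o\|\le16\eta.$$

Choose $(p_*,o_*)\in\Sigma$ with $\sigma(p_*)\le(1+\eta)\inf_\Sigma\sigma$. Consider the inward direction $\xi=-\sigma(p_*)^2p_*$. It is feasible, and (5) gives $\|\xi\|_{p_*}=\|p_*\|\le1$. Differentiating (4) gives
$$D_\xi\log\cosh d_H(p_*,p')=\frac{\sigma(p_*)^2}{1-\langle p_*,p'\rangle}-1=\frac{\sigma(p_*)}{\sigma(p')}\operatorname{sech}d_H(p_*,p')-1.$$
By optimality, the average of this derivative under $\bar\nu$ is at least $-8\eta$. The choice of $p_*$ then implies
$$\mathbb E_{\bar\nu}\big[1-\operatorname{sech}d_H(p_*,p')\big]\le9\eta.$$
Put $b=\eta^{1/3}$. Since $1-\operatorname{sech}b\ge b^2/4$, Markov's inequality gives $\bar\nu\{d_H(p_*,p')>b\}\le36b$.

Now take any $(p,o)\in\operatorname{supp}\nu_z$, and put $t=d_H(p,p_*)$. The difference
$$\log\cosh d_H(p,p')-\log\cosh d_H(p_*,p')$$
is always at least $-t$. It is at least $\log\cosh t-2b$ when $d_H(p_*,p')\le b$. Comparing $J_z(p,o)$ with $J_z(p_*,o)$ and using $\log\cosh t\le t$ yields
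$$\log\cosh t\le2b+(72b+8\eta)t.$$
Because $\log\cosh t\ge\min\{t,t^2\}/3$, we get $t=O(\eta^{1/6})$ for small $\eta$. Thus $\operatorname{diam}\Sigma=O(\eta^{1/6})$. The implied constants in this proof are absolute.

For every $s\in\Sigma$, part (a) and Lemma 7.1 give $\|\theta-\Psi(s)\|=O(\eta^{1/6})$. The definition of $s(\theta)$ then gives $\|\Psi(s(\theta))-\Psi(s)\|=O(\eta^{1/6})$. Consequently $\rho(s(\theta),s)=O(\eta^{1/3})$, and $\Sigma\subseteq U$ if $\eta$ is small enough.

**Step 3: averaging along a field.** Let $\xi$ be as in (b). Feasibility gives $D_\xi J_z(s)\ge0$ on the support of $\nu_z$. Average this inequality over $(Z,s)$ and consider the terms of (10).

In the first term, $s$ and $s'$ are independent with the same law. By symmetry, its contribution is half the expected derivative of $\rho$ when both arguments move along $\xi$. This is at most zero.

By (6), the second term contributes at most $2\eta\operatorname{diam}\Sigma$. The last term contributes at most $12\eta^2$. Dividing by $\eta$ gives
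$$\mathbb E\,D_\xi g_Z(s)\ge-2\operatorname{diam}\Sigma-12\eta\ge-r$$
for small enough $\eta$. ∎

### B.2 Proof of Lemma 7.4

Write $p_0=p(\theta)$ and $\sigma_0=\sigma(p_0)$. Put $b=\langle p_0,\mu\rangle-\frac12$ and $v=\Xi^\top p_0/(2\Lambda)$. Let $U$ and $(Z,s)$ be as in Lemma 7.3.

**Step 1: typical examples.** Since $G$ is regular, $x=\mu+\Xi a_u$ is never truncated, and $\langle\mu,x\rangle\ge0.9$. Call $z$ *typical* if
$$|\langle p_0,x-\mu\rangle|\le\tau\qquad\text{and}\qquad\|R^\top p_0-v\|\le\tau.$$
By (2), the first condition fails with probability at most $1.03/(q\tau^2)\le\beta/2$.

Except with probability $2e^{-cN}$, we have $\|W\|\le1.01$, so $R$ is not truncated. In that case $R^\top p_0-v=W^\top p_0/2$. Since $\mathbb E\|W^\top p_0\|^2\le M/N$, the second condition also fails with probability at most $\beta/2$. Thus $Z$ is typical with probability at least $1-\beta$.

By (5), $\log\sigma$ is $1$-Lipschitz. Together with (4), this shows that every $(p,o)\in U$ satisfies
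$$e^{-r}\le\frac{\sigma(p)}{\sigma_0}\le e^r,\qquad1-\langle p,p_0\rangle\le1.5\sigma_0^2,\qquad\|p-p_0\|\le2\sigma_0.\tag{11}$$
The last bound uses $\|p-p_0\|^2\le2(1-\langle p,p_0\rangle)$. All estimates below hold uniformly on $U$, so they are unaffected by the dependence of $s$ on $Z$.

**Step 2: the location of $p_0$.** For $w\in\mathbb R^N$, define the field
$$\xi_w(p,o)=(w-\langle p,w\rangle p,\ 0).$$
Along this field, $\log\sigma(p)$ has derivative $-\langle w,p\rangle$. When both points move, $\log(1-\langle p,p'\rangle)$ has derivative $-\langle w,p+p'\rangle$. By (4), the field preserves $\rho$ and is therefore non-expanding. Direct calculation also gives
$$\|\xi_w\|_s^2=\frac{\|w\|^2-\langle p,w\rangle^2}{\sigma(p)^2},\tag{12}$$
$$D_{\xi_w}\operatorname{arcsinh}\frac{\langle p,x\rangle-\frac12}{\sigma(p)}=\frac{\langle w,x\rangle-\frac12\langle p,w\rangle}{\sqrt{\sigma(p)^2+(\langle p,x\rangle-\frac12)^2}}.\tag{13}$$

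For typical $z$, the bounds (11) and $\tau\le\sigma_0$ show that the denominator in (13) is at most $|b|+7\sigma_0$. We choose $w$ according to the value of $b$.

- If $|b|<4\sigma_0$, take $w=\sigma_0\mu$. The numerator is at least $0.39\sigma_0$, so (13) is at least $0.39/11>1/30$.
- If $|b|\ge4\sigma_0$, take $w=\operatorname{sign}(b)\,p_0$. The numerator is at least $|b|-2\sigma_0$, so (13) is at least $2/11$.

In both cases, (11) and (12) give $\|\xi_w\|_s\le2$ on $U$. For the second case, use $\|p_0\|^2-\langle p,p_0\rangle^2\le2(1-\langle p,p_0\rangle)$.

By Lemma 7.2, the derivative of the arcsinh term has absolute value at most $6$ for every $z$. The derivative of the quadratic term of $g_z$ is at most $8\kappa$. Therefore
$$\mathbb E\,D_{\xi_w}g_Z(s)\le-\frac{1-\beta}{30}+6\beta+8\kappa<-r.$$
By Lemma 7.3(b), the chosen field cannot be feasible throughout $U$.

If $\sigma_0>2\tau$, then $\sigma>\tau$ on $U$, and the field is feasible. Hence $\sigma_0\le2\tau$. If $b\le-4\sigma_0$, the chosen field increases $\log\sigma$ at rate $\langle p,p_0\rangle>0$, and it is again feasible. Hence $b>-8\tau$, which gives $\langle p_0,\mu\rangle\ge1/4$.

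**Step 3: the value of $\theta^o$.** Assume $\|y\|\ge1/(5\sqrt n)$, so that $\|v\|\ge\tau/\beta$. Put $\hat v=v/\|v\|=y/\|y\|$.

For typical $z$ and $(p,o)\in U$, the vector $(R^\top p,\sigma(p))$ is within $9\tau$ of $(v,0)$. This follows from (11) and $\sigma_0\le2\tau$. Normalizing both vectors gives
$$\|\omega_z(p)-\hat v\|\le18\tau/\|v\|\le18\beta.$$
Including the atypical examples, we get $\mathbb E\|\omega_Z(p)-\hat v\|\le20\beta$.

The field $\xi(p,o)=(0,\hat v-o)$ is feasible, non-expanding and of norm at most two. Lemma 7.3(b) gives
$$-r\le\kappa\,\mathbb E\langle o-\omega_Z(p),\hat v-o\rangle\le-\kappa\,\mathbb E\|o-\hat v\|^2+40\kappa\beta.$$
Thus $\mathbb E\|o-\hat v\|^2\le40\beta+r/\kappa=5\cdot10^{-5}$. Taking $\eta\le0.01$, Lemma 7.3(a) gives
$$\|\theta^o-\hat v\|\le\eta^2+\sqrt{5\cdot10^{-5}}\le0.01.\qquad∎$$
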